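# The Sample Complexity of $\ell_{1,p}$ Multi-Task Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many samples per task the $\ell_{1,p}$-regularized log-determinant estimator needs in order to recover the support union of $K$ Gaussian graphical models on $N$ variables. Consider incoherent models of bounded degree and fixed edge strength, in which each edge is shared by about $s$ tasks. For every $p\in(1,\infty]$, the worst-case answer is
$$\Big(\frac Ks\Big)^{2/q}\Big(1+\frac{\log N}{K}\Big)+\frac{\log N}{s^{1/q}},\qquad \frac1p+\frac1q=1 .$$
Earlier guarantees for this estimator need at least order $\log N$ samples in every task. We show that a constant number suffices when there are enough related tasks. With full overlap, the gain over single-task learning is $K$ for $\ell_{1,\infty}$, but only $\sqrt K$ for $\ell_{1,2}$. Using sample correlations instead of covariances restores the optimal gain for every $p>1$. The main tool is a stability lemma for the penalized likelihood that tolerates arbitrary errors on a sparse set of nodes, on any graph of bounded degree.

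## 1 Introduction

Multi-task structure learning rests on the expectation that many small data sets with a common graph can replace one large data set. A standard method couples the Gaussian likelihoods of $K$ tasks through an $\ell_{1,p}$ penalty. Honorio, Jaakkola and Samaras (2012) asked how efficient this method is, compared with single-task learning and with the best possible method.

Their results leave the size of the gain open. Their general sufficient condition is of order $K^{4/q}\log(KN)$ samples per task, which increases with $K$. For a graph of disjoint edges and a prescribed regularization parameter, they obtain success at order $\log(KN)$ and failure below order $K^{-2/q}\log(KN)$. Neither result shows that the estimator ever needs fewer samples than a single task would.

There is a structural reason for this gap. The available proofs require every entry of every sample covariance matrix to be close to its expectation. With $M\ll\log N$ samples per task, this is false. Each task has many nodes at which the data are badly atypical, and the log-determinant couples those nodes to all the others.

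This paper closes the gap. Our contributions are as follows.

First, we prove that the unmodified estimator recovers the support union at the rate in the abstract. The graph is an arbitrary graph of bounded degree, and the edge signs may differ arbitrarily across tasks. To our knowledge, this is the first guarantee for the estimator with $M=o(\log N)$.

Second, we prove that the rate cannot be improved, even if an oracle chooses the regularization parameter after seeing the data. This identifies when multi-task regularization helps, and which exponent $p$ is best for a given overlap.

Third, we show that standardizing the variables within each task improves the rate. For $K\le\log N$, the standardized $\ell_{1,2}$ estimator attains the information-theoretic limit $(\log N)/s$ for every overlap $s$.

Section 2 gives notation and related work, and Section 3 defines the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

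## 2 Background

In a Gaussian graphical model, $x\sim N(0,\Sigma)$, and the edges are the nonzero off-diagonal entries of the precision matrix $\Omega=\Sigma^{-1}$. The graphical lasso (Yuan and Lin, 2007; Friedman et al., 2008) maximizes the $\ell_1$-penalized likelihood. Under mutual incoherence, it recovers a graph of bounded degree from $O(\log N)$ samples (Ravikumar et al., 2011).

| Notation | Meaning |
|---|---|
| $\lVert X\rVert_*$ | largest absolute row sum of a matrix |
| $\lVert X\rVert_2$, $\lVert X\rVert_F$ | spectral and Frobenius norms |
| $\lvert X\rvert$, $X_a$ | entrywise absolute value, and column $a$ |
| $X_{ij}\in\mathbb R^K$ | entry $(i,j)$ of an array $X=(X^{(1)},\dots,X^{(K)})$ |
| $\lVert X\rVert_{\infty,q}$ | $\max_{ij}\lVert X_{ij}\rVert_q$ |
| $\mathcal N_i$, $\mathrm{dist}$ | node $i$ with its neighbors, and distance, in the union graph |

*Table 1: Notation.*

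Block regularization is well understood in linear regression (Negahban and Wainwright, 2011; Obozinski et al., 2011; Lounici et al., 2011; Wang et al., 2013) and in the normal means model (Kolar et al., 2011). The loss is quadratic in those problems.

For graphical models, other joint estimators have been analyzed by Guo et al. (2011), Cai et al. (2016), Ma and Michailidis (2016) and Bhowal et al. (2026). Two works are closest to our regime. Tran et al. (2017) combine information across tasks by exhaustive search over neighborhoods. Zhang et al. (2020) obtain $O((\log N)/K)$ samples per task by pooling all the data in one graphical lasso. They assume that the tasks are random perturbations of a common model, whose covariance is close to the average covariance. We assume no common model, and the average covariance may be zero on every edge.

## 3 Preliminaries

For each task $k$ we observe $M$ independent samples from $N(0,\Sigma^{(k)})$, independently across tasks. Let $\Omega^{(k)}$ be the true precision matrix and $\widehat\Sigma^{(k)}$ the sample covariance. Given input matrices $S^{(k)}\succeq0$ with positive diagonals, and $\rho>0$, the estimator is
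$$\widehat\Omega=\arg\min_{\Theta^{(k)}\succ0}\ \sum_k\Big(\langle S^{(k)},\Theta^{(k)}\rangle-\log\det\Theta^{(k)}\Big)+\rho\sum_{i\ne j}\|\Theta_{ij}\|_p .\tag{1}$$
The usual input is $S^{(k)}=\widehat\Sigma^{(k)}$. The case $p=\infty$ is due to Honorio and Samaras (2010), and $p=2$ to Varoquaux et al. (2010). Related convex penalties appear in Chiquet et al. (2011), Hara and Washio (2013) and Danaher et al. (2014).

The minimizer exists. Indeed, shrinking the off-diagonal entries of each $S^{(k)}$ slightly gives positive definite matrices, and the objective dominates the unpenalized objective for those matrices. The minimizer is unique by strict convexity. It is characterized by
$$(\widehat\Omega^{(k)})^{-1}=S^{(k)}+Y^{(k)},\qquad Y_{ii}=0,\qquad Y_{ij}\in\rho\,\partial\|\widehat\Omega_{ij}\|_p\quad(i\ne j).\tag{2}$$

The *support union* of an array $\Theta$ is the set of pairs $i\neq j$ with $\Theta_{ij}\ne0$. We call the pairs in the true support union *edges*. We write $\mathcal S$ for the set of ordered pairs that are edges or lie on the diagonal.

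## 4 Consistency Analysis

Let $\Gamma^{(k)}=\Sigma^{(k)}\otimes\Sigma^{(k)}$ and $\Psi^{(k)}=\Gamma^{(k)}_{\mathcal S^c\mathcal S}(\Gamma^{(k)}_{\mathcal S\mathcal S})^{-1}$. We fix $p\in(1,\infty]$ and constants $d,L\ge1$ and $\alpha,\kappa\in(0,1]$. The numbers $N$, $K$ and $s\in\{1,\dots,K\}$ are arbitrary.

**Assumption 1 (regularity).** Every $\mathcal N_i$ has at most $d$ elements. For every $k$, the norms $\|\Sigma^{(k)}\|_*$, $\|\Omega^{(k)}\|_*$ and $\|(\Gamma^{(k)}_{\mathcal S\mathcal S})^{-1}\|_*$ are at most $L$. If $p=\infty$, we also require $\sum_j\max_k|\Sigma^{(k)}_{ij}|\le L$ for all $i$, and $\|(\Gamma^{(k)}_{\mathcal S\mathcal S}+\Lambda)^{-1}\|_*\le L$ for all nonnegative diagonal $\Lambda$.

**Assumption 2 (incoherence).** For every array $Z$ indexed by $\mathcal S$,
$$\big\|(\Psi^{(1)}Z^{(1)},\dots,\Psi^{(K)}Z^{(K)})\big\|_{\infty,q}\le(1-\alpha)\|Z\|_{\infty,q}.$$

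**Assumption 3 (overlap $s$).** If $p<\infty$, every edge $e$ has $|\Omega_e^{(k)}|\ge\kappa$ in at least $s$ tasks, and is nonzero in at most $Ls$ tasks. If $p=\infty$, every edge has $\|\Omega_e\|_\infty\ge\kappa$, and has $|\Omega^{(k)}_e|\ge\|\Omega_e\|_\infty-\tau$ in at least $s$ tasks. Here $\tau>0$ is the constant supplied by Theorem 1.

For finite $p$, Assumption 1 bounds the usual quantities of Ravikumar et al. (2011). Assumption 2 is implied by the condition of Honorio et al. (2012), read with the diagonal included in $\mathcal S$. Unlike that condition, it does not force $\Psi^{(k)}$ to vanish as $K$ grows. The case $p=\infty$ is stated separately because that penalty acts only on the tasks in which an edge is largest.

For example, Assumptions 1 and 2 hold for all $p$, on any graph of bounded degree, if $\Omega^{(k)}_{ii}=1$ and $\sum_{j\ne i}\max_k|\Omega_{ij}^{(k)}|\le1/8$. In that case the Neumann series bounds all the $|\Gamma^{(k)}-I|$ by one matrix with row sums at most $15/49$. This gives $L=2$ and $\alpha=1/2$.

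### 4.1 Sample Covariance Matrices

Define
$$\mathcal M_p(u)=\Big(\frac Ks\Big)^{2/q}\Big(1+\frac uK\Big)+\frac{u}{s^{1/q}} .$$

**Theorem 1.** *There are positive constants $\varepsilon,\tau,C$, depending only on $(p,d,L,\alpha,\kappa)$, with the following property. Let Assumptions 1–3 hold. In (1), take $S^{(k)}=\widehat\Sigma^{(k)}$ and $\rho=\varepsilon s^{1/q}$. If $\delta\in(0,1)$ and*
$$M\ge C\,\mathcal M_p\big(\log(N/\delta)\big),$$
*then with probability at least $1-\delta$:*

*(i) the support union of $\widehat\Omega$ equals that of $\Omega$;*

*(ii) for every node $i$, all but at most $s/100$ tasks satisfy $\max_j|\widehat\Omega^{(k)}_{ij}-\Omega^{(k)}_{ij}|\le\kappa/2$.*

Part (ii) gives the correct sign of every weight of size at least $\kappa$, outside the exceptional tasks. With $s=K$, a constant $M$ suffices as soon as $K\ge\log^q(N/\delta)$.

The proof uses a primal-dual witness (Wainwright, 2009; Ravikumar et al., 2011), but the usual uniform perturbation bound is unavailable. We replace it by an isoperimetric statement: every cluster of badly estimated nodes must contain a fixed proportion of nodes with atypical data. For a given node, such a cluster is present in only a few tasks.

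### 4.2 Sample Correlation Matrices

The last term of $\mathcal M_p$ comes from the exponential tail of a sample covariance, whose law is the Bessel distribution studied by Honorio et al. (2012). Some non-edge has a sample covariance of order $(\log N)/M$ in a single task, and $\rho$ has to exceed it. Sample correlations are bounded, so they do not have this problem. Their use in the graphical lasso goes back to Rothman et al. (2008).

**Theorem 2.** *Rescale the variables to unit variance in each task, which changes neither the graph nor the sample correlations. Let Assumptions 1–3 hold for the rescaled model, and let $S^{(k)}$ be the sample correlation matrix. Then Theorem 1 holds under the weaker condition*
$$M\ge C\left[\Big(\frac Ks\Big)^{2/q}\Big(1+\frac{\log(N/\delta)}K\Big)+\frac{\log(N/\delta)}{s}\right].$$

### 4.3 Comparison to the Single-Task Problem

The next result shows that Theorem 1 is tight for all $p$, $K$ and $s$.

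**Theorem 3.** *For every $p\in(1,\infty]$ there are $L$ and $N_0$ such that the following holds for all $N\ge N_0$ and $1\le s\le K$. Some model satisfies Assumptions 1–3 with $d=2$, $\alpha=1$ and $\kappa=1/2$, and has this property. If $S^{(k)}=\widehat\Sigma^{(k)}$ and $M\le\mathcal M_p(\log N)$, then with probability at least $0.9$ no value of $\rho>0$ recovers the support union.*

| | Covariances, overlap $s$ | Covariances, $s=K$ | Correlations (upper bound) |
|---|---|---|---|
| $p=2$ | $K/s+(\log N)/\sqrt s$ | $1+(\log N)/\sqrt K$ | $(K+\log N)/s$ |
| $p=\infty$ | $K(K+\log N)/s^2$ | $1+(\log N)/K$ | $K(K+\log N)/s^2$ |

*Table 2: Samples per task, up to constants. A single task needs order $\log N$.*

Suppose that $K\le\log N$ and that the input is the sample covariance. Theorems 1 and 3 give the following worst-case comparisons.

- The $\ell_{1,2}$ estimator gains a factor $\sqrt s$ over single-task learning.
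- The $\ell_{1,\infty}$ estimator gains a factor $s^2/K$. It is worse than single-task learning when $s\ll\sqrt K$, and better than $\ell_{1,2}$ when $s\gg K^{2/3}$.
- If $s=K^a$ with $0<a<1$, then $\mathcal M_p(\log N)/\log N\asymp K^{2(1-a)/q-1}+K^{-a/q}$. The best exponent is therefore $p=(2-a)/(1-a)$, and it gains $K^{a/(2-a)}$. Thus every exponent above $2$ is the best one for some overlap.

### 4.4 Information-Theoretic Lower Bound

The following benchmark is a standard use of Fano's inequality, as in Wang et al. (2010).

**Theorem 4.** *Let $N\ge8$ and $M\le(\log N)/s$. There is a finite family of unit-variance models, satisfying Assumptions 1–3 with $d=2$, $L=8$, $\alpha=1$ and $\kappa=1/2$, on which every method has average probability of error at least $1/2$ in recovering the support union.*

Suppose that $s=K\le\log N$. With sample covariances, $p=\infty$ is the only fixed exponent that attains this limit as $K$ grows. With sample correlations, every $p>1$ attains it. Moreover, with sample correlations and $K\le\log N$, every $p\in(1,2]$ attains it for every $s$.

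Honorio et al. (2012, Theorem 4) state a lower bound of order $\log(KN)$ for all methods. Their argument applies a single-task bound to a graph on $KN$ nodes, in which edges need not be shared across tasks. It does not apply to the models considered here when $s$ is large.

## 5 Concluding Remarks

We found the dependence on $N$, $K$ and the overlap of the sample complexity of $\ell_{1,p}$ multi-task structure learning, for every $p>1$. The estimator can trade samples for tasks down to a constant sample size. The rate of exchange depends on $p$ and on whether the variables are standardized.

Several questions remain. We did not optimize the dependence of the constants on $p$, $d$ or $\kappa$. For finite $p$, we assumed that all edges are shared by comparable numbers of tasks, and the dirty models of Hara and Washio (2013) are natural candidates when they are not. We also do not know whether the first term in Theorem 2 is necessary.

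## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 1

We first prove three deterministic lemmas and two probabilistic ones.

Lemmas 1 and 2 concern one task, so we drop the index $k$. In these two lemmas, $C$ and $\gamma$ denote positive constants that depend only on $(d,L)$. All matrices involved split over the components of the union graph, so we may take it to be connected. Note that $I/L\preceq\Sigma\preceq LI$.

Locate each index $(i,j)\in\mathcal S$ at the node $i$. Consider a matrix $T$ whose rows and columns are indexed by nodes or by $\mathcal S$. We call it *local* if all row and column sums of $|T_{xy}|e^{\gamma\,\mathrm{dist}(x,y)}$ are at most $C$. Sums, products, transposes and absolute values of local matrices are local. So are the incidence matrices between $\mathcal S$ and the nodes.

**Lemma 1.** *Let $\Lambda$ be diagonal with $\|(\Gamma_{\mathcal S\mathcal S}+\Lambda)^{-1}\|_*\le L$. Then $\Sigma$, $\Gamma_{\mathcal S\mathcal S}$ and $(\Gamma_{\mathcal S\mathcal S}+\Lambda)^{-1}$ are local.*

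*Proof.* We use the conjugation argument of Combes and Thomas (1973). Let $T$ be symmetric, with
$$\|T^{-1}\|_*\le L,\qquad\max_y\sum_z|T_{yz}|\big(e^{\gamma\,\mathrm{dist}(y,z)}-1\big)\le\frac1{2L}.$$
Fix $x$, and let $P$ be diagonal with $P_{yy}=e^{-\gamma\,\mathrm{dist}(x,y)}$. Then $\|PTP^{-1}-T\|_*\le1/(2L)$, so the Neumann series gives $\|PT^{-1}P^{-1}\|_*\le2L$. Row $x$ of this bound reads $\sum_y|(T^{-1})_{xy}|e^{\gamma\,\mathrm{dist}(x,y)}\le2L$.

This applies to $T=\Omega$ with exponent $\gamma_0=\log(1+1/(2L^2))$. Hence $\Sigma$ is local. So is $\Gamma_{\mathcal S\mathcal S}$, whose entries are $\Sigma_{ia}\Sigma_{jb}$.

For $T=\Gamma_{\mathcal S\mathcal S}+\Lambda$, the diagonal contributes nothing to the displayed sum. By convexity of the exponential, that sum is at most $2L^2\gamma/\gamma_0$ for $\gamma\le\gamma_0$. Take $\gamma=\gamma_0/(4L^3)$. ∎

Let $\mathcal D$ be a set of nodes, called *defects*, and let $\nu\in(0,1)$. A node $o$ is *$\nu$-safe* if every connected set $\mathcal C\ni o$ satisfies $|\mathcal C\cap\mathcal D|<\nu|\mathcal C|$. In particular, a safe node is not a defect.

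For $\Theta\succ0$ supported on $\mathcal S$, we write
$$W=\Theta^{-1},\quad\Delta=\Theta-\Omega,\quad E=W-\Sigma,\quad V=\Omega E\Omega,\quad Q=\Delta W\Delta\succeq0 .$$
Expanding the products gives
$$W\Delta=-E\Omega,\qquad Q=\Delta+V.\tag{3}$$
A matrix $\Lambda$ supported on $\mathcal S$ acts by entrywise multiplication, written $\Lambda\circ X$. We identify it with a diagonal operator on $\mathbb R^{\mathcal S}$.

**Lemma 2 (stability in the presence of defects).** *There are $\eta_0,C_0>0$, depending only on $(d,L)$, such that for all $\eta\in(0,\eta_0]$ and $H\ge1$ there is $\nu=\nu(d,L,\eta,H)\in(0,1)$ with the following property.*

*Let $\Lambda$ and $\zeta$ be symmetric, supported on $\mathcal S$, and zero on $\mathcal D\times\mathcal D$. Assume that $\Lambda_{ij}\ge0$, $|\zeta_{ij}|\le\eta$ and $\|(\Gamma_{\mathcal S\mathcal S}+\Lambda)^{-1}\|_*\le L$. Put $y=E_{\mathcal S}-\Lambda\circ(\Delta-\zeta)$. Assume that for all $i\notin\mathcal D$ and $j\in\mathcal N_i$:*

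*(a) $W_{jj}\le2L$ and $|\Delta_{ij}|\le H$;*

*(b) either $|y_{ij}|\le\eta$, or else $|\Delta_{ij}|\ge1$ and $y_{ij}\Delta_{ij}\ge0$.*

*Then $\max_j|\Delta_{oj}|\le C_0\eta$ for every $\nu$-safe node $o$.*

*Proof.* The proof has four parts.

*Part I: an equation with bounded terms.* Let $P$ be diagonal with $P_{jj}=\min(1,\sqrt{2L/W_{jj}})$. Replace $W$ by $PWP$ and $\Theta$ by $P^{-1}\Theta P^{-1}$. By (a), a rescaled node and all its neighbors are defects. So within $\mathcal S$ only entries in $\mathcal D\times\mathcal D$ change, which affects neither the hypotheses nor the conclusion. We may therefore assume that $|W_{ab}|\le2L$ and $|E_{ab}|\le3L$ for all $a,b$.

It follows that $|V_{ab}|\le3L^3$. By (3) and Cauchy–Schwarz, also $|V_{ab}|=|\Omega_a^{\mathsf T}W\Delta_b|\le C\sqrt{Q_{bb}}$.

Put $H'=H+3L^3$. Let $m_a=Q_{aa}$ for $a\notin\mathcal D$, and $m_a=H'$ for $a\in\mathcal D$. By (3), $m_a\le H'$ for all $a$. Write $m_{ab}=\max(m_a,m_b)$. Let $\Delta^\circ$ be $\Delta$ with its $\mathcal D\times\mathcal D$ block set to zero, and let $Q^\circ=\Delta^\circ+V$. Since $Q\succeq0$,
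$$|Q^\circ_{ab}|\le m_{ab}\ \text{ for all }a,b,\qquad|\Delta_{ab}|\le m_{ab}+C\sqrt{m_{ab}}\ \text{ for }a,b\notin\mathcal D.\tag{4}$$
We also have
$$|y_{ab}|>\eta\ \Longrightarrow\ |y_{ab}|\le3L\ \text{ and }\ |y_{ab}|\le Cm_{ab}.\tag{5}$$
On $\mathcal D\times\mathcal D$ this holds because $y=E$. Elsewhere the second alternative of (b) applies. Then $y_{ab}$ and $\Lambda_{ab}(\Delta_{ab}-\zeta_{ab})$ do not have opposite signs, so $|y_{ab}|\le|E_{ab}|$. Moreover $m_{ab}\ge1/C$, either by (4) or because an endpoint is a defect.

Finally, $\Sigma V\Sigma=E$ gives
$$(\Gamma_{\mathcal S\mathcal S}+\Lambda)(\Delta^\circ-\zeta)=f,\qquad f:=\big(\Sigma(Q^\circ-\zeta)\Sigma\big)_{\mathcal S}-y.\tag{6}$$

*Part II: the error generated by a set of nodes.* Take $\beta>0$ with $\beta^2\le\eta$, to be fixed later. Let $\mathcal B=\{a:m_a>\beta^2\}$, which contains $\mathcal D$. Fix any $\mathcal I\subseteq\mathcal B\setminus\mathcal D$, and put $\mathcal O=\mathcal B\setminus\mathcal I$. Let $m^{\rm in}$ be the vector $m$ with its entries outside $\mathcal I$ set to zero.

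Order the nodes by $m$, breaking ties arbitrarily. Call a pair *inner* if its larger endpoint lies in $\mathcal I$. Let $Q^{\rm in}$ be the restriction of $Q^\circ$ to inner pairs, and $y^{\rm in}$ the restriction of $y$ to inner pairs with $|y_{ab}|>\eta$. Define
$$f^{\rm in}=(\Sigma Q^{\rm in}\Sigma)_{\mathcal S}-y^{\rm in},\qquad\phi=(\Gamma_{\mathcal S\mathcal S}+\Lambda)^{-1}f^{\rm in},\qquad\chi=(\Gamma_{\mathcal S\mathcal S}+\Lambda)^{-1}(f-f^{\rm in}).$$
These are symmetric matrices supported on $\mathcal S$. By (6), $\Delta^\circ=\phi+\psi$, where $\psi=\chi+\zeta$.

An inner pair has $m_{ab}\le m^{\rm in}_a+m^{\rm in}_b$. Any other pair has $m_{ab}\le\eta+H'(\mathbf 1_{\mathcal O}(a)+\mathbf 1_{\mathcal O}(b))$. By (4), (5) and $\Sigma_{aa}\ge1/L$,
$$|f^{\rm in}_{ij}|\le C\big((|\Sigma|m^{\rm in})_i+(|\Sigma|m^{\rm in})_j\big),$$
$$|f_{ij}-f^{\rm in}_{ij}|\le C\eta+CH'\big((|\Sigma|\mathbf 1_{\mathcal O})_i+(|\Sigma|\mathbf 1_{\mathcal O})_j\big).$$
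Write $[X]$ for the vector with entries $[X]_i=\max_j|X_{ij}|$. Note that $\Lambda\circ\chi=f-f^{\rm in}-\Gamma_{\mathcal S\mathcal S}\chi$. By Lemma 1, there is a nonnegative local matrix $T$ such that, entrywise,
$$[\phi]\le Tm^{\rm in},\qquad[\psi]+[\Lambda\circ\chi]\le h:=C\eta\mathbf 1+H'T\mathbf 1_{\mathcal O}.\tag{7}$$
By enlarging $C$ and $T$, we may assume that $h_a\ge\eta$ for all $a$, and $h_a\ge H'$ for $a\in\mathcal D$.

*Part III: an isoperimetric inequality.* We evaluate $\langle\phi,E\rangle$ in two ways.

First, write $W\Delta=W\phi+F$. For $b\notin\mathcal D$, column $b$ of $F$ is $W\psi_b$. For $b\in\mathcal D$, it is $-E\Omega_b-W\Delta^\circ_b+W\psi_b$. In both cases its entries are at most $Ch_b$ in absolute value. Since $E=-W\Delta\Sigma$,
$$\operatorname{tr}(\phi W\phi\Sigma)\le-\langle\phi,E\rangle+C[\phi]^{\mathsf T}|\Sigma|h.\tag{8}$$

Second, $\phi$ is supported on $\mathcal S$, so
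$$\langle\phi,E\rangle=\langle\phi,\Lambda\circ\phi\rangle+\langle\phi,\Lambda\circ\chi\rangle+\langle\phi,y\rangle .$$
The first term is nonnegative, and the second is at least $-C[\phi]^{\mathsf T}h$. For the third, we claim that $\phi_{ab}y_{ab}\ge-C|\phi_{ab}|h_a$.

This is clear if $|y_{ab}|\le\eta$. Otherwise, if $h_a\ge1$, it follows from (5). In the remaining case $a\notin\mathcal D$, and (b) gives $|\psi_{ab}|<1\le|\Delta_{ab}|$. Then $\phi_{ab}=\Delta_{ab}-\psi_{ab}$ has the sign of $\Delta_{ab}$, so $\phi_{ab}y_{ab}\ge0$. This proves the claim.

Combining these bounds with (8) and $\Sigma\succeq I/L$ gives
$$\sum_a\phi_a^{\mathsf T}W\phi_a\le C[\phi]^{\mathsf T}(I+|\Sigma|)h .$$
For $a\in\mathcal I$ we have $\Delta_a=\phi_a+\psi_a$, so $m_a\le2\phi_a^{\mathsf T}W\phi_a+Ch_a^2$. Also $h_a^2\le C\eta^2+CH'^2(T\mathbf 1_{\mathcal O})_a$. Now use (7) and $m^{\rm in}\le H'\mathbf 1_{\mathcal I}$. We obtain a constant $C_1=C_1(d,L)\ge1$ and a nonnegative local matrix $T'$ with
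$$\sum_{a\in\mathcal I}m_a\le C_1\eta\sum_{a\in\mathcal I}m_a+C_1\eta^2|\mathcal I|+H'^2\,\mathbf 1_{\mathcal I}^{\mathsf T}T'\mathbf 1_{\mathcal O}.$$
Choose $\eta_0=1/(4C_1)$ and $\beta^2=4C_1\eta^2$, so that $\beta^2\le\eta$. Each of the first two terms on the right is at most a quarter of the left side. Hence
$$\beta^2|\mathcal I|\le2H'^2\,\mathbf 1_{\mathcal I}^{\mathsf T}T'\mathbf 1_{\mathcal O}.\tag{9}$$

*Part IV: clusters.* Join two nodes of $\mathcal B$ when their distance is at most $r$, and let $\mathcal K$ be one of the resulting clusters. Apply (9) to $\mathcal I=\mathcal K\setminus\mathcal D$. Each node of $\mathcal O$ either lies in $\mathcal K\cap\mathcal D$, or is at distance more than $r$ from $\mathcal K$. Since $T'$ is local,
$$\beta^2|\mathcal I|\le CH'^2\big(|\mathcal K\cap\mathcal D|+e^{-\gamma r}|\mathcal I|\big).$$
Choose the integer $r=r(d,L,\eta,H)\ge1$ so that $CH'^2e^{-\gamma r}\le\beta^2/2$. Then $|\mathcal K|\le C_2|\mathcal K\cap\mathcal D|$ for some $C_2=C_2(d,L,\eta,H)\ge1$.

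Put $\nu=1/(2rC_2)$. If $\mathcal N_o$ meets a cluster $\mathcal K$, then $\mathcal K\cup\{o\}$ lies in a connected set with at most $2r|\mathcal K|$ nodes, so $o$ is not $\nu$-safe. Thus for a safe node $o$, the set $\mathcal N_o$ is disjoint from $\mathcal B$. Now (4) gives $|\Delta_{oj}|\le\beta^2+C\beta\le C_0\eta$. ∎

We return to $K$ tasks. Let $A=S-\Sigma$ be the array of input errors. Given defect sets $\mathcal D^{(k)}$ and $\nu$, define
$$v^{(k)}_a=\max\Big(1,\max_{j\in\mathcal N_a}S^{(k)}_{jj}\Big),\qquad\xi^{(k)}_a=v_a^{(k)}\,\mathbf 1[a\text{ is not $\nu$-safe in task }k],\qquad\Xi^{(k)}=|\Sigma^{(k)}|\,\xi^{(k)}.$$

**Lemma 3 (deterministic recovery).** *There are positive $\eta,\varepsilon,\tau,\nu$, depending only on $(p,d,L,\alpha,\kappa)$, with the following property. Let Assumptions 1–3 hold, and let $\rho=\varepsilon s^{1/q}$. Assume that $|A_{ij}^{(k)}|,|A^{(k)}_{jj}|\le\eta/2$ whenever $i\notin\mathcal D^{(k)}$ and $j\in\mathcal N_i$. Assume also that*
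$$\|A\|_{\infty,q}\le\eta\rho,\qquad\max_i\|\Xi_i\|_q\le\eta\rho.\tag{10}$$
*Then conclusions (i) and (ii) of Theorem 1 hold.*

*Proof.* We set $\varepsilon=c_0\eta$ and $\tau=\eta/4$. For finite $p$, let $c_0=\frac12(\kappa/(4L+4))^{p-1}$. For $p=\infty$, the constant $c_0=c_0(d,L)$ is specified in Part IV. We then take $\eta$ sufficiently small, and choose $H$ and $\nu$ last. Constants $C$ in this proof do not depend on $\eta$, $H$ or $\nu$.

*Part I: the witness.* We decouple the tasks by a variational form of the norm (cf. Micchelli and Pontil, 2005). For $w\in\mathbb R^K$ and $t>0$, let
$$g(w,t)=\frac\varepsilon p\,\frac{\|w\|_p^p}{t^{p-1}}+\frac{\varepsilon s}q\,t\qquad(p<\infty).$$
For $p=\infty$, let $g(w,t)=\varepsilon st$ if $\|w\|_\infty\le t$, and $+\infty$ otherwise. In both cases $g$ is convex, and $\inf_tg(w,t)=\rho\|w\|_p$.

Modify (1) as follows. Restrict each $\Theta^{(k)}$ to $\mathcal S$, replace the penalty on each edge $e$ by $g(\Theta_e,t_e)$, and minimize also over $t_e\in[t_e^-,t^+]$.

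- For finite $p$, take $t^-_e=\kappa/4$, and take $t^+\ge L+1$ with $(2dL)^{1/q}((L+1)/t^+)^{p-1}\le1/2$.
- For $p=\infty$, take $t_e^-=\|\Omega_e\|_\infty-\eta/2$ and $t^+=L+2$.

A minimizer $(\Theta,t)$ exists for the same reason as in (1). Define $W,\Delta,E,V,Q$ for each task as above. Put $Y=W-S$, so that $E=A+Y$.

Stationarity in $\Theta$ gives $Y_{ii}=0$. On each edge it gives
$$Y_e^{(k)}=\varepsilon\operatorname{sgn}(\Theta^{(k)}_e)\,|\Theta^{(k)}_e/t_e|^{p-1}\quad(p<\infty),$$
$$Y_e^{(k)}\ne0\ \Rightarrow\ \Theta_e^{(k)}=t_e\operatorname{sgn}(Y_e^{(k)})\quad(p=\infty).$$
The derivative of the Lagrangian in $t_e$ has the sign of $\rho-\|Y_e\|_q$. Therefore
$$\|Y_e\|_q>\rho\ \Rightarrow\ t_e=t^+,\qquad\qquad\|Y_e\|_q<\rho\ \Rightarrow\ \|\Theta_e\|_p\le s^{1/p}t_e^-.\tag{11}$$
If $\|Y_e\|_q=\rho$, then $\Theta_e\ne0$ and $Y_e\in\rho\,\partial\|\Theta_e\|_p$. By (2), it suffices for (i) to prove that $\|Y_e\|_q=\rho$ on every edge and that $\|Y_{\mathcal S^c}\|_{\infty,q}\le\rho$.

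*Part II: each task satisfies Lemma 2.* Fix a task. The matrices $W$ and $S$ are positive semidefinite with the same diagonal, so
$$|Y_{ij}|\le2\sqrt{S_{ii}S_{jj}}.\tag{12}$$
Let $i\notin\mathcal D$ and $j\in\mathcal N_i$. Then $1/(2L)\le W_{jj}\le2L$. For $j\ne i$, stationarity and (12) give $|\Theta_{ij}|\le t^+(4L/\varepsilon)^{1/(p-1)}$, where the exponent is $0$ if $p=\infty$. The identity $\sum_j\Theta_{ij}W_{ij}=1$ then bounds $\Theta_{ii}$. So (a) holds with a constant $H$.

For finite $p$, take $\Lambda=\zeta=0$, so that $y=A+Y$ on $\mathcal S$. On the diagonal, $|y_{ii}|\le\eta/2$. On an edge with $|\Theta_{ij}|\le L+1$, the choice of $c_0$ gives $|Y_{ij}|\le\eta/2$, so $|y_{ij}|\le\eta$. On any other edge, $|\Delta_{ij}|\ge1$, and $\Delta_{ij}$ has the sign of $Y_{ij}$. If $|y_{ij}|>\eta$, then $y_{ij}$ has this sign too. So (b) holds.

For $p=\infty$, consider an edge $e$ outside $\mathcal D\times\mathcal D$. Clip its true weight in this task to magnitude $\max_k|\Omega^{(k)}_e|-\eta$, which is positive and less than $t_e$. Let $\zeta_e$ be the clipped weight minus the true weight, so that $|\zeta_e|\le\eta$. If $Y_e\ne0$, then $\Delta_e-\zeta_e$ is nonzero and has the sign of $Y_e$, and we put $\Lambda_e=Y_e/(\Delta_e-\zeta_e)$. All other entries of $\Lambda$ and $\zeta$ are zero. Then $y=A$ on $\mathcal S$ outside $\mathcal D\times\mathcal D$, so (b) holds.

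Take $\nu$ from Lemma 2. We conclude that
$$\max_j|\Delta^{(k)}_{aj}|\le C_0\eta\quad\text{whenever $a$ is safe in task }k.\tag{13}$$
Moreover $\xi_a\le L\,\Xi_a$, and $\xi^{(k)}_a\ge1$ when $a$ is unsafe. By (10), each node is unsafe in at most $(L\eta\varepsilon)^qs\le\eta s$ tasks.

*Part III: the non-edges.* Let $U=\|E\|_{\infty,q}$ and $\mu=\max(\rho,\|Y_{\mathcal S}\|_{\infty,q})$. Let $n^{(k)}_a=Q^{(k)}_{aa}$ if $a$ is safe in task $k$, and $n_a^{(k)}=0$ otherwise. By (3), $Q_{aa}=\Delta_a^{\mathsf T}W\Delta_a=-\Delta_a^{\mathsf T}E\Omega_a$. These expressions involve only indices in $\mathcal N_a$, so (13) gives
$$n_a^{(k)}\le C\eta^2,\qquad\|n_a\|_q\le C\eta U,\tag{14}$$
with $C=C(d,L)$. We claim that, for each node $i$,
$$\big\|(|\Sigma|n)_i\big\|_q\le C\eta(U+\rho).\tag{15}$$
For $p=\infty$, this follows from (14) and $\sum_a\max_k|\Sigma_{ia}^{(k)}|\le L$. For finite $p$, node $i$ has a neighbor in at most $dLs$ tasks. These tasks contribute at most $C\eta^2s^{1/q}\le C\eta\rho$. In every other task, $(|\Sigma|n)_i=\Sigma_{ii}n_i$, and (14) applies.

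Fix a task and let $(a,b)\notin\mathcal S$. Then $V_{ab}=Q_{ab}=\Omega_a^{\mathsf T}W\Omega_b$. If both nodes are safe, then $|V_{ab}|\le n_a+n_b$. In all cases $|V_{ab}|\le L^2\sqrt{v_av_b}$, and a safe node has $v_a\le2L$. Hence
$$|V_{ab}|\le n_a+n_b+C(\xi_a+\xi_b).$$
Let $R=\Sigma V_{\mathcal S^c}\Sigma$, where $V_{\mathcal S^c}$ is extended by zero. By (10) and (15), $\|R\|_{\infty,q}\le C\eta(U+\rho)$.

In each task, $E=\Sigma V_{\mathcal S}\Sigma+R$. Eliminating $V_{\mathcal S}$ gives
$$E_{\mathcal S^c}=\Psi(E_{\mathcal S}-R_{\mathcal S})+R_{\mathcal S^c}.$$
We have $\|E_{\mathcal S}\|_{\infty,q}\le(1+\eta)\mu$. Assumption 2 therefore yields $\|E_{\mathcal S^c}\|_{\infty,q}\le(1-\alpha)\mu+C\eta(U+\mu)$. For small $\eta$, it follows that
$$U\le2\mu,\qquad\|Y_{\mathcal S^c}\|_{\infty,q}\le(1-\alpha/2)\mu.\tag{16}$$

*Part IV: the edges.* Suppose that $\mu>\rho$, and let the edge $e=(i,j)$ attain $\mu$. By (11), $t_e=t^+$. By (12), the tasks in which $i$ or $j$ is unsafe contribute at most $2\|\xi_i+\xi_j\|_q\le C\eta\rho$ to $\|Y_e\|_q$. In the other tasks, $|\Theta_e^{(k)}|\le L+1$ by (13). If $p=\infty$, those tasks contribute nothing. If $p$ is finite, we divide them into two groups.

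- In at most $2dLs$ tasks, $i$ or $j$ has a neighbor. By the choice of $t^+$, these contribute at most $\rho/2$.
- In the rest, both nodes are isolated, and (3) reads $\Theta_e+\Omega_{ii}\Omega_{jj}(A_e+Y_e)=Q_e$. Since $\Theta_e$ and $Y_e$ have the same sign, $|Y_e|\le|A_e|+L^2(n_i+n_j)$. By (10), (14) and (16), these contribute at most $C\eta\mu$.

Thus $\mu\le\rho/2+C\eta\mu$, which is impossible for small $\eta$. So $\mu=\rho$, and (16) gives the required bound on $\mathcal S^c$.

Now suppose that $\|Y_e\|_q<\rho$ for some edge $e=(i,j)$. Both endpoints are safe in at least $s/2$ of the $s$ tasks provided by Assumption 3.

If $p$ is finite, these tasks have $|\Theta^{(k)}_e|>\kappa/2$. Hence $\|\Theta_e\|_p>s^{1/p}\kappa/4$, contradicting (11).

If $p=\infty$, then (11) shows that these tasks have $|\Delta^{(k)}_e|\ge\eta/4$. They also satisfy $|\Delta_e|\le n_i+n_j+|V_e|$, where $V_e$ involves only the entries of $E$ in $\mathcal N_i\times\mathcal N_j$. Summing over these tasks gives $\eta s/8\le C_3U\le2C_3c_0\eta s$, with $C_3=C_3(d,L)$. This is false for $c_0=1/(32C_3)$.

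Therefore $\widehat\Omega=\Theta$, and (i) holds. Conclusion (ii) follows from (13) and the count of unsafe tasks. ∎

From now on, $c$ and $C$ may depend on $(p,d,L,\alpha,\kappa)$. For one task, let $\widehat A=\widehat\Sigma-\Sigma$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form: for symmetric $F$ and $t>0$,
$$\mathbb P\big(|\langle F,\widehat A\rangle|>t\big)\le2\exp\Big(-cM\min\Big(\frac{t^2}{\|F\|_F^2},\frac t{\|F\|_2}\Big)\Big).\tag{17}$$
We define the defects by
$$\mathcal D=\big\{i:\ \max(|\widehat A_{ij}|,|\widehat A_{jj}|)>\eta/4\text{ for some }j\in\mathcal N_i\big\}.$$

**Lemma 4.** *Define $\Xi$ using $S=\widehat\Sigma$ and this set $\mathcal D$. If $M\ge C$, then for all $i,j$ the variable $Z=\max(|\widehat A_{ij}|,|\widehat A_{ii}|,|\widehat A_{jj}|,\Xi_i)$ satisfies*
$$\mathbb P(Z>t)\le8e^{-cM\min(t,t^2)}\quad\text{for all }t>0 .$$

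*Proof.* By (17), it suffices to treat $\Xi_i$. Fix a nonempty set $J$ of nodes. If $J\subseteq\mathcal D$, each node of $J$ has an entry $(a,b)$ and a sign that certify it as a defect. There are at most $(4d)^{|J|}$ choices of entries and signs.

For one such choice, let $F$ be the sum of the corresponding matrices $\pm\frac12(e_ae_b^{\mathsf T}+e_be_a^{\mathsf T})$. Then $\langle F,\widehat A\rangle>\eta|J|/4$. Also $\|F\|_2\le\|F\|_*\le d$ and $\|F\|_F^2\le d|J|$. By (17) and a union bound, $\mathbb P(J\subseteq\mathcal D)\le e^{-cM|J|}$ for $M\ge C$.

We now count connected sets, as is standard for lattice animals (Cox et al., 1993). A connected set of size $\ell$ that contains $a$ is traced by a walk from $a$ around a spanning tree. So there are at most $d^{2\ell}$ of them, and each has $2^\ell$ subsets. For $M\ge C$,
$$\mathbb P(a\text{ is unsafe})\le\sum_{\ell\ge1}(2d^2)^\ell e^{-cM\nu\ell}\le e^{-c'M}.$$
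By (17),  $\mathbb P(v_a>t)\le2de^{-cMt}$ for $t\ge2L$. Together these give $\mathbb P(\xi_a>t)\le e^{-2c''Mt}$ for all $t>0$. Hence $\mathbb E\,e^{c''M\xi_a}\le2$.

Since $\sum_a|\Sigma_{ia}|\le L$, Jensen's inequality gives $\mathbb E\,e^{c''M\Xi_i/L}\le2$. Markov's inequality completes the proof. ∎

**Lemma 5.** *Let $X_1,\dots,X_K\ge0$ be independent, with $\mathbb P(X_k>t)\le8e^{-ct^2}$. With probability at least $1-e^{-u}$, there are nonnegative vectors $a,b$ such that $X\le a+b$ entrywise, $\|a\|_{2q}\le CK^{1/(2q)}$ and $\|b\|_2\le C\sqrt u$.*

*Proof.* By stochastic domination, we can couple $X$ with a standard Gaussian vector $G$ so that $X_k\le C(1+|G_k|)$. By Markov's inequality, the set $\{\|G\|_{2q}\le CK^{1/(2q)}\}$ has probability at least $1/2$. By Gaussian isoperimetry (Borell, 1975), the Euclidean $\sqrt{2u}$-neighborhood of such a set has probability at least $1-e^{-u}$. ∎

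**Proof of Theorem 1.** It remains to verify (10). Since $K\ge s$, the hypothesis implies $M\ge C$, so Lemma 4 applies. Let $u=\log(N^2/\delta)$.

Fix $(i,j)$, and let $Z_k$ be the variable of Lemma 4 for task $k$. These variables are independent, since each depends only on the data of its own task. Put $X_k=\sqrt{M\min(Z_k,Z_k^2)}$. Then $Z_k\le X_k/\sqrt M+X_k^2/M$, and Lemma 5 applies to $X$.

On the event of that lemma, both $\|a\|_q$ and $\|(a_k^2)_k\|_q$ are at most $CK^{1/q}$. Also $\|b\|_q\le K^{\max(1/q-1/2,\,0)}\|b\|_2$ and $\|(b_k^2)_k\|_q\le\|b\|_2^2$. Hence
$$\|Z\|_q\le C\Big(\frac{K^{1/q}}{\sqrt M}+K^{\max(1/q-1/2,\,0)}\sqrt{\frac uM}+\frac uM\Big).\tag{18}$$
If $M\ge C\mathcal M_p(u)$ for a large enough $C$, the right side is at most $\eta\varepsilon s^{1/q}$. For the middle term with $q>2$, we use $u/s^{2/q}\le u/s^{1/q}$. A union bound over the $N^2$ pairs gives (10) with probability at least $1-\delta$, and Lemma 3 applies. ∎

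### A.2 Proof of Theorem 2

Use the same defects and the same variables $Z_k$ and $X_k$. We have $\Sigma_{ii}=1$, $|S_{ij}|\le1$ and $\widehat\Sigma_{ij}=S_{ij}(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}$. Therefore
$$|S_{ij}-\Sigma_{ij}|\le|\widehat A_{ij}|+\max(|\widehat A_{ii}|,|\widehat A_{jj}|).$$
So the first hypothesis of Lemma 3 holds. For the correlation input, $v_a=1$ and $|A_{ij}|\le2$. Hence both $|A^{(k)}_{ij}|$ and $\Xi_i^{(k)}$ are at most $C\min(1,Z_k)=C\min(1,X_k/\sqrt M)$.

On the event of Lemma 5, their $\ell_q$ norms are at most
$$C\frac{K^{1/q}}{\sqrt M}+C\big\|\min(1,b/\sqrt M)\big\|_q .$$
For $q\le2$, the second term is bounded by the middle term of (18). For $q\ge2$, it is at most $C(u/M)^{1/q}$, because $\min(1,x)^q\le x^2$. In both cases the stated sample size gives (10), and we conclude as before. ∎

### A.3 Proof of Theorem 3

Let nodes $1$ and $2$ have unit variance, with correlation $1/2$ in tasks $1,\dots,s$ and correlation $0$ in the other tasks. Let all other nodes be isolated, with variance $L\ge8$ to be chosen below.

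The only edge has weight $-2/3$ in $s$ tasks. Every component of the union graph is complete, so $\Psi^{(k)}=0$. Each matrix $\Gamma^{(k)}_{\mathcal S\mathcal S}+\Lambda$ has blocks of size at most $4$ and eigenvalues at least $1/4$, so its inverse has absolute row sums at most $8$. Thus Assumptions 1–3 hold.

Suppose that some $\rho$ recovers the support union. Then the matrices $(\widehat\Omega^{(k)})^{-1}$ vanish on all non-edges, so (2) gives $\|\widehat\Sigma_{ij}\|_q\le\rho$ there. If $\|\widehat\Sigma_{12}\|_q\le\rho$ held as well, a diagonal array would satisfy (2), contradicting uniqueness. Recovery therefore requires
$$\|\widehat\Sigma_{12}\|_q>\max_{3\le i<j}\|\widehat\Sigma_{ij}\|_q.\tag{19}$$

Put $u=\log N$ and
$$\Phi=K^{1/q}\sqrt{\frac{1+u/K}M}+\frac uM .$$
The condition $M\le\mathcal M_p(u)$ implies $\Phi\ge s^{1/q}/2$. Apply (17) to the first two variables alone, and then Markov's inequality. This gives $C_4=C_4(p)$ such that, with probability at least $0.95$,
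$$\|\widehat\Sigma_{12}\|_q\le\frac{s^{1/q}}2+C_4\frac{K^{1/q}}{\sqrt M}\le(1+C_4)\Phi .$$

For a pair of isolated nodes, write $\widehat\Sigma_{ij}=Lz$. Each $z_k$ has the law of $G\sqrt{\chi^2_M}/M$, with $G$ an independent standard normal variable. Let $\pi_N=\mathbb P(|G|\ge\sqrt u/2)=N^{-1/8+o(1)}$. We use $\|z\|_q\ge K^{1/q-1}\|z\|_1$ in the first two of the following bounds.

1. We have $\mathbb E\|z\|_1\ge(2/\pi)K/\sqrt M$ and $\mathbb E\|z\|_1^2\le K^2/M$. By the Paley–Zygmund inequality, $\|z\|_q\ge K^{1/q}/(4\sqrt M)$ with probability at least $1/10$.
2. The sum $\sum_kz_k$ has the law of $G\sqrt{\chi^2_{KM}}/M$. By the same inequality, $\chi^2_{KM}\ge KM/4$ with probability at least $3/16$. So $\|z\|_q\ge\frac14K^{1/q}\sqrt{u/(KM)}$ with probability at least $3\pi_N/16$.
3. The variable $\chi_M^2$ stochastically dominates $G^2$. So $\|z\|_q\ge|z_1|\ge u/(4M)$ with probability at least $\pi_N^2$.

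For large $N$, each of these probabilities is at least $N^{-1/2}$, and there are at least $N/3$ disjoint pairs of isolated nodes. These pairs are independent. With probability at least $1-3e^{-\sqrt N/3}\ge0.95$, each of the three events occurs for some pair.

The right side of (19) is then at least $L\Phi/12$. With $L=12(1+C_4)$, condition (19) fails with probability at least $0.9$. ∎

### A.4 Proof of Theorem 4

Choose one of the $\binom N2$ pairs uniformly at random. Give it correlation $1/2$ in tasks $1,\dots,s$, and let all other correlations be zero and all variances be one. The assumptions are verified as in Appendix A.3.

For each pair, the Kullback–Leibler divergence of the data from the empty model is $\frac12Ms\log(4/3)\le0.15\,Ms$. This bounds the mutual information between the pair and the data. By Fano's inequality, the probability of error is at least
$$1-\frac{0.15\,Ms+\log2}{\log\binom N2}\ \ge\ 1-0.15-\frac13\ >\ \frac12 .$$
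∎
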